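\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Tr}{Tr}

\title{Performance of a Class of Networked Linear Control Systems:
A Short Proof Without Decoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Mousavi and Motee on identical
linear subsystems that are coupled by relative output feedback over an
undirected graph and driven by independent white noises. When the
disagreement modes are stable, the steady-state variance of the
deviation from the average output is a sum of values of one rational
function at Laplacian eigenvalues. Our proof does not decouple the
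network. It substitutes the Laplacian for a scalar variable and expands
a squared norm, so it needs no eigenbasis, change of variables, or
transfer matrix. We also correct one clause of the original statement:
the associated Lyapunov solution is positive semidefinite, and it is
positive definite exactly under a controllability condition.
\end{abstract}

\section{Introduction}

Designing a vehicle platoon or a robotic formation involves two
choices: a communication graph and a local feedback gain. Their joint
effect on noise rejection is encoded in a closed-loop system whose order
grows with the number of agents. A formula that separates the graph from
the nodal dynamics is therefore a basic tool for comparing designs and
finding scaling laws. This paper concerns the derivation of such a
formula.

The authors of \cite{bamieh} evaluate steady-state variances of first-
and second-order networks on tori by a spatial Fourier transform. In
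\cite{li}, networks with general linear nodal dynamics are decoupled
into low-order systems for $\mathcal{H}_2$ and $\mathcal{H}_\infty$
design. Mousavi and Motee \cite[Theorem~1]{mm} allow output feedback and
measurement noise, and express the variance as the sum of a rational
function over Laplacian eigenvalues. They decouple the network and then
integrate its transfer matrix over frequency. The simplest earlier
argument for general nodal dynamics that we know of is due to Jiao,
Trentelman, and Camlibel \cite[Theorem~7]{jiao}. It works in the time
domain and treats an edge-disagreement cost without measurement noise.
Each of these derivations first transforms the network to an eigenbasis
of its coupling matrix. In \cite[Theorems~5--7]{mackin}, the variances
of leader-follower integrator networks of orders two, three, and four
are found differently, by guessing and checking a Lyapunov solution for
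each order.

In this paper, we prove the theorem of \cite{mm} in the original
coordinates of the network, for the same model and under the same
stability hypothesis. The closed-loop matrices are polynomials in the
Laplacian. The squared norm of any such polynomial involves the graph
only through traces of powers of the Laplacian, and these traces are
already sums over eigenvalues. This one computation replaces the
decoupling, and it handles both the noise and the initial
state.\footnote{The complete proof is in Appendix~A.} The positive
definiteness asserted in \cite{mm} can fail, and we give the exact
condition for it. Viewing a structured system as a system over an
algebra of matrices is an old idea \cite{brockett,hazewinkel,hamilton},
and so is studying a Laplacian through traces of its powers
\cite{preciado}. Our contribution is to combine them into a shorter
derivation of a known result.

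\section{Notations and Preliminaries}

All matrices are real. We write $\|X\|^2=\Tr(XX^T)$ for matrices and
vectors alike, so that $\|Xv\|\le\|X\|\,\|v\|$. A square matrix $S$ is
Hurwitz if its eigenvalues have negative real parts, in which case
$e^{sS}$ decays exponentially. A pair $(S,T)$ is controllable if the
columns of $S^kT$, $k\ge0$, span the state space.

An undirected graph on $N$ nodes with weights $k_{ij}=k_{ji}\ge0$ has
the symmetric Laplacian $L$ defined by
$(Lv)_i=\sum_j k_{ij}(v_i-v_j)$. Its eigenvalues are
$0=\lambda_1\le\dots\le\lambda_N$. The centering matrix
$M=I_N-1_N1_N^T/N$ satisfies $M=M^T=M^2$ and $ML=L$. With the convention
$0^0=1$,
\begin{equation}\label{eq:moments}
\Tr(ML^k)=\sum_{i=2}^N\lambda_i^k,\qquad k=0,1,2,\dots
\end{equation}
Indeed, both sides are $N-1$ for $k=0$ and $\Tr(L^k)$ for $k\ge1$.

For a polynomial $F(\lambda)=\sum_k\lambda^kF_k$ with matrix
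coefficients, not necessarily square, we put
\[
F(L):=\sum_k L^k\otimes F_k .
\]
This substitution respects sums and products, because
$(L^j\otimes X)(L^k\otimes Y)=L^{j+k}\otimes XY$.

We use one fact from probability. Let $\dot x=Sx+Tw$, where $w$ is
standard Gaussian white noise and $x(0)$ is independent of $w$ with
$\Ex\|x(0)\|^2<\infty$. Variation of constants and the It\^o isometry
\cite[Chs.~3 and~5]{oksendal} give
\begin{equation}\label{eq:ito}
\Ex\|Rx(t)\|^2=\Ex\|Re^{tS}x(0)\|^2+\int_0^t\|Re^{sS}T\|^2\,ds
\end{equation}
for all constant matrices $R,S,T$ of compatible sizes. No stability is
required here.

\section{Problem Statement}

The model is that of \cite{mm}. For $i=1,\dots,N$, subsystem $i$ has
state $x_i\in\R^n$ and obeys
\begin{align*}
\dot x_i&=Ax_i+Bu_i+E\xi_i, & z_i&=Cx_i,\\
u_i&=-K\textstyle\sum_j k_{ij}(y_i-y_j), & y_i&=Hx_i+\sigma\eta_i,
\end{align*}
where $\sigma\ge0$. All components of the disturbances $\xi_i$ and
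measurement noises $\eta_i$ are independent standard Gaussian white
noises. The initial state is independent of them and has a finite second
moment. Define two matrix polynomials
\[
\cA(\lambda):=A-\lambda BKH,\qquad
\cB(\lambda):=[\,E,\;-\lambda\sigma BK\,].
\]
Stack the vectors $x_i$ into $x$, the vectors $[\xi_i^T,\eta_i^T]^T$
into $w$, and the deviations $z_i-\frac1N\sum_jz_j$ into $\nu$. The
closed-loop network then reads
\begin{equation}\label{eq:closed}
\dot x=\cA(L)\,x+\cB(L)\,w,\qquad \nu=(M\otimes C)\,x .
\end{equation}
The \emph{problem} is to express the performance measure
\begin{equation}\label{eq:rho}
\rho(L,K):=\lim_{t\to\infty}\Ex\|\nu(t)\|^2
\end{equation}
through the Laplacian eigenvalues and a function that does not depend on
the graph.

\section{Performance Measure Characterization}

The following is Theorem~1 of \cite{mm}, with its definiteness clause
corrected.

\begin{theorem}\label{thm:main}
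Suppose that $\cA(\lambda_2),\dots,\cA(\lambda_N)$ are Hurwitz. Then the
limit \eqref{eq:rho} exists and
\begin{equation}\label{eq:main}
\rho(L,K)=\sum_{i=2}^N\phi(\lambda_i,K),
\end{equation}
where $\phi(\lambda,K):=\Tr\big(CP(\lambda,K)C^T\big)$. For every real
pair $(\lambda,K)$ that makes $\cA(\lambda)$ Hurwitz, $P=P(\lambda,K)$
is the unique solution of
\begin{equation}\label{eq:lyap}
\cA(\lambda)P+P\cA(\lambda)^T+EE^T+\lambda^2\sigma^2BK(BK)^T=0 .
\end{equation}
On this set of pairs, $P$ and $\phi$ are rational functions of $\lambda$
and the entries of $K$, and $P$ is positive semidefinite. It is positive
definite if and only if $(\cA(\lambda),\cB(\lambda))$ is controllable.
\end{theorem}

\begin{remark}
The hypothesis is the same as in \cite{mm}, where $\cA(\lambda_i)$ is
the state matrix of the system called $\Sigma_i$. The factor $BK$ in the
measurement-noise term of \eqref{eq:closed} is omitted in equation~(8)
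of \cite{mm}, but is present in its equations (10) and (13).
\end{remark}

\begin{remark}
In \cite{mm}, $P$ is called positive definite without any
controllability assumption. Example~\ref{ex:singular} shows that this
cannot hold in general. Every other assertion of the original theorem is
proved here with no such assumption, and positive definiteness is proved
in all cases in which it is true.
\end{remark}

\section{Examples of Performance Analysis}

The first example shows the mechanism of the proof in a familiar case.
The second justifies the correction.

\begin{example}
Take single integrators on a connected graph, with $A=0$, $B=E=H=C=1$,
and $K=\kappa>0$. For \eqref{eq:closed}, the integrand in \eqref{eq:ito}
is
\[
\Tr\big(M(I_N+\sigma^2\kappa^2L^2)\,e^{-2s\kappa L}\big).
\]
By \eqref{eq:moments} and the exponential series, it equals
$\sum_{i\ge2}(1+\sigma^2\kappa^2\lambda_i^2)e^{-2s\kappa\lambda_i}$.
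Integration gives \eqref{eq:main} with
$\phi(\lambda,\kappa)=(1+\sigma^2\kappa^2\lambda^2)/(2\kappa\lambda)$.
The general proof is the same calculation with matrix coefficients,
which need not commute with one another.
\end{example}

\begin{example}\label{ex:singular}
Join two double integrators by an edge of unit weight, so that
$\lambda_2=2$. Let $H=C=I_2$, $\sigma=0$, $K=[\,1/2,\;1\,]$, and
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\1\end{bmatrix},\quad
E=\begin{bmatrix}1\\-1\end{bmatrix}.
\]
The matrix
$\cA(2)=\left[\begin{smallmatrix}0&1\\-1&-2\end{smallmatrix}\right]$ has
characteristic polynomial $(s+1)^2$, and $\cA(2)E=-E$. Hence the unique
solution of \eqref{eq:lyap} at $\lambda=2$ is $P=\frac12EE^T$. It has
rank one, although both $(A,B)$ and $(A,E)$ are controllable.
\end{example}

\section{Conclusion and Discussion}

For undirected networks with stable disagreement modes, the spectral
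formula follows from expanding one squared norm. We close with three
remarks.

\noindent{\it (i)} The proof in \cite{mm} chooses an orthonormal
eigenbasis, transforms the state and both noises, and establishes a
decoupling proposition. It then factors the transfer matrix and computes
the centering matrix in the new basis. It also relies on two
$\mathcal{H}_2$ identities, one from the variance to a frequency
integral and one from that integral to a Lyapunov solution. The method
of \cite{jiao} avoids frequency integrals, but keeps the eigenbasis, the
state transformation, and the auxiliary systems. In Appendix~A, identity
\eqref{eq:key} takes the place of all these constructions. The network
average needs no separate treatment, even if it is unstable.

\noindent{\it (ii)} The earlier proofs are also elementary, and our
saving lies in the passage from the network to the eigenvalue sum. The
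spectral input that remains is $\Tr(L^k)=\sum_i\lambda_i^k$. The
treatment of the $n\times n$ Lyapunov equation is classical
\cite[Ch.~3]{zhou}, and rationality comes from Cramer's rule as in
\cite{mm}. We write out both so that the proof is complete.

\noindent{\it (iii)} Stability is used only when $t\to\infty$. For
$x(0)=0$, equations \eqref{eq:ito} and \eqref{eq:exp} give
\[
\Ex\|\nu(t)\|^2=\sum_{i=2}^N\int_0^t
\|Ce^{s\cA(\lambda_i)}\cB(\lambda_i)\|^2\,ds
\]
for every gain, every undirected graph, and every finite $t\ge0$.

\section*{Appendix A}

\noindent{\it Proof of Theorem~\ref{thm:main}:}
Let $F(\lambda)=\sum_k\lambda^kF_k$ be any matrix polynomial with $n$
rows. Expanding the square, and using $L^T=L$ and \eqref{eq:moments}, we
obtain
\begin{align}
\|(M\otimes C)F(L)\|^2
&=\sum_{j,k}\Tr(ML^{j+k})\,\Tr(CF_jF_k^TC^T)\notag\\
&=\sum_{i=2}^N\|CF(\lambda_i)\|^2 .\label{eq:key}
\end{align}
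Apply this to the polynomial
$\sum_{k=0}^d\frac{s^k}{k!}\cA(\lambda)^kF(\lambda)$ and let
$d\to\infty$. Since substitution respects sums and products,
\begin{equation}\label{eq:exp}
\|(M\otimes C)e^{s\cA(L)}F(L)\|^2
=\sum_{i=2}^N\|Ce^{s\cA(\lambda_i)}F(\lambda_i)\|^2 .
\end{equation}

Now write $\Ex\|\nu(t)\|^2$ as the two terms of \eqref{eq:ito}. By
\eqref{eq:exp} with $F=I_n$, the first term is at most
\[
\Ex\|x(0)\|^2\,\sum_{i=2}^N\|Ce^{t\cA(\lambda_i)}\|^2,
\]
which tends to zero. By \eqref{eq:exp} with $F=\cB$, the second term
tends to $\sum_{i=2}^N\Tr\big(CP(\lambda_i,K)C^T\big)$, where for any
Hurwitz $\cA(\lambda)$ we set
\[
P(\lambda,K):=\int_0^\infty
e^{s\cA(\lambda)}\cB(\lambda)\cB(\lambda)^Te^{s\cA(\lambda)^T}ds .
\]
This proves \eqref{eq:main}. It remains to check that this $P$ has the
stated properties.

Let $S=\cA(\lambda)$ be Hurwitz and let $T=\cB(\lambda)$. For every
$Z\in\R^{n\times n}$, the matrix $X=\int_0^\infty e^{sS}Ze^{sS^T}ds$
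satisfies
\[
SX+XS^T=\big[e^{sS}Ze^{sS^T}\big]_{s=0}^{\infty}=-Z .
\]
Thus the linear map $X\mapsto SX+XS^T$ on $\R^{n\times n}$ is onto, and
hence invertible. Taking $Z=TT^T=EE^T+\lambda^2\sigma^2BK(BK)^T$ shows
that $P$ is the unique solution of \eqref{eq:lyap}. That equation is a
square linear system for the entries of $P$. Its data are polynomial in
$(\lambda,K)$, and its determinant is nonzero whenever $S$ is Hurwitz.
By Cramer's rule, $P$ and $\phi$ are rational on this set.

Finally, $P$ is symmetric, and for $a\in\R^n$,
\[
a^TPa=\int_0^\infty\|a^Te^{sS}T\|^2\,ds\ge0 .
\]
Equality holds exactly when $a^Te^{sS}T$ vanishes for all $s\ge0$, that
is, when $a^TS^kT=0$ for all $k\ge0$. Therefore $P$ is positive definite
if and only if $(S,T)$ is controllable. \hfill$\blacksquare$

\end{document}
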